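\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sample Where the Gradient Moves: Near-Optimal Sparse Training via Coordinate-Adaptive Gradient Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse training keeps only $k$ of a model's $d$ weights active, but it needs gradients of the inactive weights to decide which ones to grow. The convergence theorem for the gradient correction method AGENT draws no benefit from sparsity, and neither do the best worst-case bounds for variance reduction. We give a correction method that chooses a separate sample size for each weight. For a smooth nonconvex loss on $N\ge d$ examples, it finds a $k$-sparse model that is $\eps$-stationary with respect to both weights and mask, using $\widetilde O(Nd+\sqrt{Ndk}\,L\Delta/\eps^2)$ partial derivatives. Here $L$ is the smoothness constant and $\Delta$ the initial gap. The second term improves on the SPIDER/PAGE bound by a factor $\sqrt{d/k}$, up to logarithms, with no sparsity assumption on the gradients. With bounded gradients the saving can reach $d/k$. We give the bound for all $N,d,k$ and gradient bounds. We also prove a lower bound for arbitrary randomized algorithms, which matches it up to logarithms in a wide range of parameters.
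\end{abstract}

\section{Introduction}

Dynamic sparse training alternates between updating a small set of active weights and changing that set, called the mask \cite{set,rigl}. A pass through the active weights is cheap. Choosing a better mask is more expensive, because any inactive weight might be worth growing and its stochastic gradient is noisy.

Lei et al.\ \cite{agent} proposed to reduce this noise by adaptive gradient correction (AGENT). For $L$-smooth losses with $\sigma$-bounded gradients, their main theorem states
\begin{equation}\label{eq:agent}
\E\|\nabla l(\theta_\pi)\|^2\le \frac{\Delta LN^\alpha}{Tn\nu}+\frac{2\kappa\mu^2\sigma^2}{N^\alpha m\nu}.
\end{equation}
Here $\theta_\pi$ is a random iterate, $T$ the training length, $n$ the batch size, $m$ the epoch length, and $\alpha,\kappa,\mu,\nu$ are parameters of the analysis. The second term does not decay with $T$, and neither the sparsity nor the mask appears. Recursive corrections such as SPIDER and PAGE \cite{spider,page} converge faster, and use an optimal number of gradients \cite{peng}. Each of those gradients, however, has $d$ entries. This leaves two questions.

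\textbf{\textit{Question 1.}} \textit{Under the same assumptions, can a gradient correction method optimize both the weights and the mask at a lower cost than the best dense method?}

It can. A move between two $k$-sparse models changes at most $2k$ weights, so only the $2k$ largest errors of the gradient estimate matter. Smoothness bounds the change of an example's gradient summed over all $d$ weights, so few weights can have a large variance. We locate these with a small pilot batch and spend most of the samples on them.

\textbf{\textit{Question 2.}} \textit{How much computation can sparsity save?}

There are two obstacles. The useful weights can be hidden under noise spread over all coordinates, or each of them can be visible to only a few examples. We show that these obstacles account for the two parts of our rate.

In this work, we prove an upper bound (Theorem~\ref{thm:upper}) and a lower bound (Theorem~\ref{thm:lower}) on the cost of sparse training. Table~\ref{tab} compares the upper bound with earlier ones. The lower bound also shows that no method using only dense gradients achieves our saving. Corollary~\ref{cor} carries the improvement over to the full gradient norm used in Eq.~(\ref{eq:agent}).

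\begin{table}[h]
\centering
\caption{Coefficient of $L\Delta/\eps^2$ in the number of partial derivatives, with $s=\sigma/\eps$ and logarithms omitted. Earlier bounds use their own stationarity measures and are converted at $d$ partial derivatives per gradient.}
\label{tab}
\begin{tabular}{ll}
\toprule
Method & Coefficient\\
\midrule
AGENT \cite{agent} & $dN^{2/3}$ at best, with an error floor\\
SPIDER, PAGE, proximal variants \cite{spider,page,xu} & $d\min\{s,\sqrt N\}$\\
Sparse SpiderBoost, worst case \cite{elibol} & $d\min\{s,\sqrt N\}$\\
This paper & $\min\{ks,\sqrt{Ndk}\}+d\min\{s,\sqrt k,\sqrt N\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Sparse Training: }SET \cite{set} grows weights at random, and RigL \cite{rigl} grows those with large gradients. Our update is iterative hard thresholding \cite{iht}, and our target is an approximate form of the stationarity condition of Beck and Eldar \cite{beck}. Stochastic hard thresholding has been analyzed under restricted strong convexity \cite{li16} and for network training \cite{acdc}. Xu, Jin and Yang \cite{xu} obtained the SPIDER rate for nonconvex losses with nonconvex regularizers, including sparsity constraints. These analyses use dense stochastic gradients.

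\textbf{Accelerating Training: }SVRG \cite{svrg} needs $O(N+N^{2/3}L\Delta/\eps^2)$ gradients on nonconvex sums \cite{allen,reddi}. AGENT and $\alpha$-SVRG \cite{yin} put a coefficient on its correction. SPIDER, PAGE and nested variance reduction \cite{spider,page,snvrg} lower $N^{2/3}$ to $\min\{\sigma/\eps,\sqrt N\}$, the last up to logarithms. The work closest to ours is by Elibol, Lei and Jordan \cite{elibol}, who compute only selected coordinates of each correction. Their worst-case cost equals the dense one. They obtain a square-root saving when their selection rule captures sparsity present in the gradients. Lei et al.\ \cite{agent} suggest such sparse gradients as a way to reduce the cost of AGENT, without an analysis.

\textbf{Lower Bounds: }Chains of hidden directions are the standard tool for nonconvex lower bounds \cite{carmon,arjevani}. Peng, Tang and Jia \cite{peng} proved that $\Omega(N+\sqrt N L\Delta/\eps^2)$ gradients are necessary for individually smooth losses. We borrow their idea of hiding each direction as the mean of a table of rows, and of making a stage as long as the rows are large. Our setting requires in addition that we charge for single entries, reuse the same weights in every stage, and exclude stationary points caused by a full mask.

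\section{Preliminaries: Cost and Stationarity in Sparse Training}

Let $l=\frac1N\sum_{i=1}^Nl_i$ on $\R^d$, $g_i=\nabla l_i$ and $g=\nabla l$. For $1\le k\le d$, let $\Sigma_k$ be the set of vectors with at most $k$ nonzero entries. The map $\mathcal H_k$ keeps $k$ entries of largest magnitude and sets the others to zero. We write $v_I$ for $v$ with the entries outside $I$ set to zero, and $\|v\|_{(k)}=\max_{|I|\le k}\|v_I\|$. Unmarked norms are Euclidean. The letters $c,C$ denote positive absolute constants whose values may change.

\textbf{Cost.} A \emph{call} specifies an example $i$, a point $\theta\in\R^d$ and a nonempty set $J\supseteq\supp\theta$. It returns $l_i(\theta)$ and $\partial_jl_i(\theta)$ for $j\in J$, and costs $|J|$. Thus we pay for every active weight and for every further partial derivative. A call is \emph{dense} if $J=[d]$.

\textbf{Stationarity.} The full gradient need not be small at any $k$-sparse point. For $\theta\in\Sigma_k$ we therefore use
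\begin{equation}\label{eq:G}
\G(\theta)^2=8L\max_{\theta'\in\Sigma_k}\big\{-\ip{g(\theta)}{\theta'-\theta}-2L\|\theta'-\theta\|^2\big\}.
\end{equation}
This measures the largest decrease that a quadratic upper model offers for any change of weights and mask. It vanishes exactly at the $4L$-stationary points of \cite{beck}. It is at least the norm of the gradient on the active weights (Lemma~\ref{lem:G}). For $k=d$ it equals $\|g(\theta)\|$, the quantity in Eq.~(\ref{eq:agent}).

\textbf{Parameters.} Training starts at $\theta_0\in\Sigma_k$ with $l(\theta_0)-\inf l\le\Delta$. For $0<\eps\le\sigma$, put $s=\sigma/\eps$, $K=L\Delta/\eps^2$ and
\begin{equation}\label{eq:Phi}
\Phi(r)=\min\big\{Nd,\ kr^2+dr\min\{r,\sqrt k\}\big\},\qquad 1\le r\le\infty .
\end{equation}
Let $r_*$ be the smallest $r\ge1$ with $\Phi(r)=\Phi(s)$. Then $r_*\le\min\{s,\sqrt{Nd/k}\}$.

\section{Method}

The method has two parts: a routine that estimates one correction, and a schedule that decides which corrections to refresh. For a failure probability $\delta\in(0,1)$, set
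\[
M=\lceil\log_2r_*\rceil,\qquad \eps'=\frac{\eps}{8(M+1)},\qquad \Lambda=\log\frac{3d(M+1+64K)}{\delta}.
\]

\subsection{Adaptive Control over Sample Sizes}

The routine $\textsc{Estimate}$ receives rows $a_1,\dots,a_N\in\R^d$, which it reads entry by entry, and a bound $R\ge\eps'$ on their norms. It estimates their mean. Put $r=R/\eps'$. All row indices below are drawn independently and uniformly.
\begin{enumerate}
\item If $\Phi(r)=Nd$, return the exact mean.
\item Otherwise, if $r\le\sqrt k$, return the average of $\lceil8\Lambda r^2\rceil$ complete rows.
\item Otherwise, read a pilot batch of $n_0=\lceil32\Lambda r\sqrt k\rceil$ complete rows. Let $\widehat w_j$ be the pilot average of $(a_{ij}/\eps')^2$, and set
\begin{equation}\label{eq:nj}
n_j=n_0+\big\lceil32\Lambda\min\{k\widehat w_j,\,r^2\}\big\rceil .
\end{equation}
Draw one fresh sequence of rows. Estimate coordinate $j$ by its average over the first $n_j$ of them.
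\end{enumerate}
In the third case, the later rows are read only on the coordinates where the pilot was large.

\subsection{Old Gradients at Several Scales}

A pilot batch is dense, so a large one cannot be drawn at every step. We keep old models $\widetilde\theta_0,\dots,\widetilde\theta_M$, where $\widetilde\theta_0$ is the current model and $\widetilde\theta_m$ is replaced after a travel distance of order $2^m\eps/L$. We estimate each term of
\begin{equation}\label{eq:tel}
g(\theta_t)=g(\widetilde\theta_M)+\sum_{m<M}\big(g(\widetilde\theta_m)-g(\widetilde\theta_{m+1})\big)
\end{equation}
separately. Large corrections are then refreshed rarely. Algorithm~\ref{alg} gives the details.

\begin{algorithm}[h]
\caption{Coordinate-Adaptive Gradient Correction}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\theta_0\in\Sigma_k$, $L,\sigma,\Delta,\eps,\delta$. Set $\tau_0=0$.
\FOR{$t=0,1,2,\dots$}
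\STATE $U=\{0\le m\le M:\ t=0\text{ or }\lfloor\tau_t/2^m\rfloor\ne\lfloor\tau_{t-1}/2^m\rfloor\}$
\STATE Set $\widetilde\theta_m=\theta_t$ for all $m\in U$
\STATE For $m\in U$ with $m<M$: $v^{(m)}=\textsc{Estimate}\big((g_i(\widetilde\theta_m)-g_i(\widetilde\theta_{m+1}))_i,\ 2^{m+1}\eps\big)$
\STATE If $M\in U$: $v^{(M)}=\textsc{Estimate}\big((g_i(\widetilde\theta_M))_i,\ \sigma\big)$
\STATE $v_t=\sum_{m=0}^Mv^{(m)}$,\quad $\theta_{t+1}=\mathcal H_k(\theta_t-v_t/(2L))$,\quad $h_t=\theta_{t+1}-\theta_t$
\STATE $p_t=-\ip{v_t}{h_t}-L\|h_t\|^2$,\quad $\tau_{t+1}=\tau_t+\lceil L\|h_t\|/\eps\rceil$
\STATE If $p_t\le\eps^2/(16L)$ or $\tau_{t+1}>32K$: \textbf{return} $\theta_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Connection to Other Optimizers}

\textbf{Gradient Correction Methods:} AGENT adapts one scalar weight on one old gradient. Algorithm~\ref{alg} is a different update, which adapts the number of samples for each coordinate. The use of several old models comes from nested and tree-based variance reduction \cite{snvrg,arora}. Correcting only some coordinates is the idea of \cite{elibol}.

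\textbf{Adaptive Sampling Methods:} Choosing sample sizes from estimated variances is classical \cite{stein,antos}. What we add is the allocation (\ref{eq:nj}) for the norm $\|\cdot\|_{(2k)}$, and the proof that it lowers the worst-case cost of training.

\section{Theoretical Justification}

We use the two assumptions of \cite{agent}. The first is stated there for $l$ and applied to each $l_i$ in the proof of their Lemma~1. The second is optional here, since $\sigma=\infty$ is allowed. Proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{assumption}[$L$-smooth]\label{as:L}
$\|g_i(x)-g_i(y)\|\le L\|x-y\|$ for all $i,x,y$.
\end{assumption}
\begin{assumption}[$\sigma$-bounded]\label{as:s}
$\|g_i(x)\|\le\sigma$ for all $i,x$, where $\sigma\in(0,\infty]$.
\end{assumption}

With $\rho=\min\{s,\sqrt N\}$, define
\begin{align*}
\Cost&=\Phi(s)+K\Big(\min\{ks,\sqrt{Ndk}\}+d\min\{s,\sqrt k,\sqrt N\}\Big),\\
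\Cost_{\rm dense}&=d\rho^2+Kd\rho .
\end{align*}
The second quantity is the SPIDER/PAGE bound. A termwise comparison gives $\Cost\le2\Cost_{\rm dense}$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:L}--\ref{as:s}, Algorithm~\ref{alg} makes calls only at $k$-sparse points, and its total cost is always at most
\[
C\Lambda(M+1)^3\,\Cost=\widetilde O(\Cost).
\]
With probability at least $1-\delta$, it returns $\widehat\theta\in\Sigma_k$ with $\G(\widehat\theta)\le\eps$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $s,K\ge C$ and $C\log(2Nd)\le k\le d$, and put $E=\min\{s^2,\,k/\log(2Nd)\}$. Consider any randomized algorithm that, for every loss satisfying Assumptions~\ref{as:L}--\ref{as:s} and $l(0)-\inf l\le\Delta$, returns $\widehat\theta\in\Sigma_k$ with $\G(\widehat\theta)\le\eps$ with probability at least $1/2$. It may make calls at arbitrary points.
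\begin{itemize}
\item[(a)] Its worst-case cost is at least $c\min\{\Cost,\ E\,\Phi(s)\}$.
\item[(b)] If all its calls are dense, its worst-case cost is at least $c\min\{\Cost_{\rm dense},\ Ed\rho^2\}$.
\end{itemize}
\end{theorem}

\begin{remark}[Range of Optimality]
Theorem~\ref{thm:upper} is optimal up to logarithms whenever the hypotheses of Theorem~\ref{thm:lower} hold and $\Cost\le E\Phi(s)$. For $\sigma=\infty$, the last condition says that $\Cost$ is at most the cost of $k/\log(2Nd)$ dense passes over the data.
\end{remark}

\begin{remark}[Size of the Saving]
If $N\ge d$, then $\Cost\le Nd+2K\sqrt{Ndk}$. The coefficient of $K$ is smaller than $d\sqrt N$ by a factor of order $\sqrt{d/k}$. If $d/\sqrt k\le s\le\sqrt N$, then
\[
\Cost\le 2k\Big(\frac{\sigma^2}{\eps^2}+\frac{\sigma L\Delta}{\eps^3}\Big)=\frac{2k}{d}\,\Cost_{\rm dense}.
\]
In this range, optimizing the mask as well costs only logarithmically more than the SPIDER bound for a fixed mask. On the other hand, if $k\ge\min\{N,s^2\}$, then $\Cost\ge\Cost_{\rm dense}$. Within the range of Theorem~\ref{thm:lower}, no algorithm then gains from sparsity in the worst case.
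\end{remark}

\begin{remark}[Comparison with AGENT]
In the proof of Eq.~(\ref{eq:agent}), $T$ counts iterations, $m=N^{3\alpha/2}/(\mu n)$ and $\nu\le\mu<1$. The run uses $Q\ge Tn+NT/m$ gradients. The first term of Eq.~(\ref{eq:agent}) is therefore at least
\[
(N^\alpha+N^{1-\alpha/2})\,L\Delta/Q\ \ge\ N^{2/3}L\Delta/Q .
\]
For $k=d$, which also covers a fixed mask, Theorem~\ref{thm:upper} removes the floor and replaces $N^{2/3}$ by $\widetilde O(\rho)$. That case recovers known rates. The new content is the case $k<d$, where the guarantee covers changes of the mask and the cost falls with $k$.
\end{remark}

The method also applies to unconstrained training, if we count only the requested partial derivatives, as in \cite{elibol}.

\begin{corollary}\label{cor}
Under Assumption~\ref{as:L}, let $k_*\le d$ be the least positive integer such that, for all $\theta$, $\|g(\theta)\|_{(k_*)}\le\eps/2$ implies $\|g(\theta)\|\le\eps$. An algorithm that does not know $k_*$ finds, with probability at least $1-\delta$, a point with $\|g(\theta)\|\le\eps$ using
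\[
\widetilde O\Big(Nd+K\big(\sqrt{Ndk_*}+d\sqrt{\min\{k_*,N\}}\big)\Big)
\]
partial derivatives.
\end{corollary}

The number $k_*$ depends only on the full gradient. The gradients of single examples, and their differences, may be dense.

\section{Discussion and Conclusion}

Under the assumptions used to analyze AGENT, sparsity can lower the cost of nonconvex training below that of every method with dense gradients. The saving comes from giving each weight its own sample size. It is of order $\sqrt{d/k}$ in the leading term when $N\ge d$, and up to $d/k$ with bounded gradients.

The results have limitations. The two bounds differ by logarithms, and we do not prove that they match when $\Cost>E\Phi(s)$ or when $k$ is below logarithmic size. Our cost counts weights touched in a black-box model. It ignores hardware effects and any layer structure that a specialized method might use. Although the models are sparse, Algorithm~\ref{alg} stores $O(M+1)$ dense vectors. The paper is theoretical and reports no experiments.

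\appendix

\section{Appendix: Proof of the Convergence Rate}\label{app:upper}

\subsection{Analysis framework}

\begin{itemize}
\item Lemma~\ref{lem:Phi} finds the largest cost per unit of distance, $\Phi(r)/r$.
\item Lemma~\ref{lem:est} shows that a correction of relative size $r$ costs about $\Phi(r)$.
\item Lemma~\ref{lem:step} shows that the decrease of the loss pays for the distance travelled.
\end{itemize}

\subsection{Lemmas}

The function $\Phi$ is nondecreasing, and $\Phi(\lambda r)\le\lambda^2\Phi(r)$ for $\lambda\ge1$.

\begin{lemma}\label{lem:Phi}
On $[1,s]$, the ratio $\Phi(r)/r$ is largest at $r_*$. Moreover, $\Cost/2\le\Phi(s)(1+K/r_*)\le\Cost$.
\end{lemma}
\begin{proof}
For $r<r_*$ the ratio equals $kr+d\min\{r,\sqrt k\}$, which increases. On $[r_*,s]$, $\Phi$ is constant. Continuity gives the first claim.

Put $r_1=\min\{s,\sqrt{Nd/k}\}$ and $r_2=\min\{s,\sqrt k,\sqrt N\}$, so that $\Cost=\Phi(s)+K(kr_1+dr_2)$. For $r\le s$,
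\[
\Phi(r)/r\le\min\{Nd/r,kr\}+d\min\{N/r,r,\sqrt k\}\le kr_1+dr_2 .
\]
Also $\Phi(r_1)/r_1\ge kr_1$ and $\Phi(r_2)/r_2\ge dr_2$. So the maximum $\Phi(s)/r_*$ lies between $(kr_1+dr_2)/2$ and $kr_1+dr_2$.
\end{proof}

\begin{lemma}\label{lem:est}
Suppose $\|a_i\|\le R=r\eps'$ for all $i$, and that reading coordinates $J$ of a row costs at most $2(k+|J|)$. Then $\textsc{Estimate}$ always costs at most $C\Lambda\Phi(r)$. With probability at least $1-3de^{-\Lambda}$, its error $\xi$ satisfies $\|\xi\|_{(2k)}\le\eps'$.
\end{lemma}
\begin{proof}
Rescale so that $\eps'=1$. The first case is exact and costs at most $4Nd$.

In the second case, with $n=\lceil8\Lambda r^2\rceil$, we have $\E\|\xi\|\le r/\sqrt n$. Changing one sample changes $\|\xi\|$ by at most $2r/n$. McDiarmid's inequality gives $\|\xi\|\le r(1+\sqrt{2\Lambda})/\sqrt n\le1$ with probability at least $1-e^{-\Lambda}$. The cost is at most $C\Lambda dr^2\le C\Lambda\Phi(r)$.

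In the third case, $\sum_j\widehat w_j\le r^2$ always holds. Therefore
\[
\sum_jn_j\le d(n_0+1)+32\Lambda kr^2,\qquad \max_jn_j\le n_0+1+32\Lambda r^2 .
\]
The cost is at most $4dn_0+2k\max_jn_j+2\sum_jn_j\le C\Lambda(kr^2+dr\sqrt k)$, as required.

For the error, let $w_j=\frac1N\sum_ia_{ij}^2$. Since $a_{ij}^2\in[0,r^2]$, the Chernoff bound gives $\Pr(\widehat w_j\le w_j/2)\le\exp(-n_0w_j/(8r^2))$. Hence, with probability at least $1-e^{-\Lambda}$,
\[
w_j\le2\widehat w_j+8\Lambda r^2/n_0 .
\]
Given the pilot, Bernstein's inequality gives $|\xi_j|\le\sqrt{2w_j\Lambda/n_j}+4r\Lambda/(3n_j)$ with probability at least $1-2e^{-\Lambda}$. On these events,
\[
\xi_j^2\le\frac{8\Lambda\widehat w_j}{n_j}+\frac{36\Lambda^2r^2}{n_0^2}
\le\frac14\Big(\frac1k+\frac{\widehat w_j}{r^2}\Big)+\frac{36}{1024k}.
\]
Take a union bound over $j$. The sum over any $2k$ coordinates is then at most $3/4+72/1024<1$.
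\end{proof}

\begin{lemma}\label{lem:step}
Suppose $\|v_t-g(\theta_t)\|_{(2k)}\le\eps/8$. If $p_t\le\eps^2/(16L)$, then $\G(\theta_t)\le\eps$. Otherwise
\[
l(\theta_t)-l(\theta_{t+1})\ge\frac{\eps^2}{32L}(\tau_{t+1}-\tau_t).
\]
\end{lemma}
\begin{proof}
The step $h_t$ maximizes $-\ip{v_t}{h}-L\|h\|^2$ over $h\in\Sigma_k-\theta_t$. Every such $h$ has at most $2k$ nonzero entries, so
\[
-\ip{g(\theta_t)}{h}-2L\|h\|^2\le p_t+\frac\eps8\|h\|-L\|h\|^2\le p_t+\frac{\eps^2}{256L}.
\]
This proves the first claim. For the second, put $x=L\|h_t\|/\eps$. Smoothness gives
\[
l(\theta_t)-l(\theta_{t+1})\ge p_t+\frac L2\|h_t\|^2-\frac\eps8\|h_t\|
\ge\frac{\eps^2}{L}\Big(\frac1{16}+\frac{x^2}2-\frac x8\Big)\ge\frac{\eps^2}{L}\cdot\frac{1+x}{32},
\]
because $16x^2-5x+1>0$. Finally, $1+x\ge\lceil x\rceil$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

If the algorithm continues past step $t$, then $p_t>0$, so $h_t\ne0$ and $\tau_{t+1}>\tau_t$. Hence it terminates, and $\widetilde\theta_0=\theta_t$ at each step. If $m+1\in U$ then $m\in U$, so each $v^{(m)}$ refers to the old models currently stored.

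The clock values of $\widetilde\theta_m$ and $\widetilde\theta_{m+1}$ lie in the same dyadic interval of length $2^{m+1}$. These models are therefore within distance $2^{m+1}\eps/L$, and all norm bounds passed to $\textsc{Estimate}$ are valid. All old models are $k$-sparse. Reading coordinates $J$ of a row thus takes at most two calls, each of cost at most $k+|J|$.

Every executed step has $\tau_t\le32K$, so level $m$ is refreshed at most $1+32K/2^m$ times. We have $2^m\le r_*$ for $m<M$, and $2^M\ge r_*$. By Lemmas~\ref{lem:est} and~\ref{lem:Phi}, the total cost is at most
\[
C\Lambda(M+1)^2\Big[\sum_{m<M}\Big(1+\frac K{2^m}\Big)\Phi(2^m)+\Big(1+\frac K{r_*}\Big)\Phi(s)\Big]\le C\Lambda(M+1)^3\,\Cost .
\]

There are at most $M+1+64K$ uses of $\textsc{Estimate}$, each with fresh randomness. Apply Lemma~\ref{lem:est} conditionally on the past. With probability at least $1-\delta$, all estimates have error at most $\eps'$. By Eq.~(\ref{eq:tel}), Lemma~\ref{lem:step} then applies at every step. As long as $p_t>\eps^2/(16L)$, summing its second claim gives $\tau_{t+1}\le32K$. So the algorithm stops with $p_t\le\eps^2/(16L)$, and $\G(\theta_t)\le\eps$. \qed

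\subsection{Proof of Corollary~\ref{cor}}

Replace the step by $h_t=-\mathcal H_k(v_t)/(2L)$, which maximizes $-\ip{v_t}{h}-L\|h\|^2$ over $h\in\Sigma_k$. With $\theta'-\theta$ ranging over $\Sigma_k$, the right side of Eq.~(\ref{eq:G}) becomes $\|g(\theta)\|_{(k)}^2$. The proof of Lemma~\ref{lem:step} is unchanged. Sparsity of the iterates was otherwise used only to pay for their supports, which are now free. So the bounds of Theorem~\ref{thm:upper} hold for the target $\|g\|_{(k)}$.

Run this variant from $\theta_0$ with accuracy $\eps/2$, $\sigma=\infty$ and $k=\min\{2^j,d\}$ for $j=0,1,\dots$. After each run, compute the full gradient and stop if its norm is at most $\eps$. The first run with $k\ge k_*$ has $k\le2k_*$ and succeeds with probability at least $1-\delta$. Summing the costs up to that run proves the claim. \qed

\section{Appendix: Proof of the Lower Bound}\label{app:lower}

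\subsection{Analysis framework}

\begin{itemize}
\item Lemma~\ref{lem:G} turns a bound on $\G$ into bounds on partial derivatives.
\item Lemmas~\ref{lem:needle} and~\ref{lem:table} build a table whose sparse mean is hard to find from few entries. Lemma~\ref{lem:one} turns one table into a loss.
\item Lemmas~\ref{lem:reg}--\ref{lem:hide} join $S$ tables into a loss that forces an algorithm to solve them in order.
\end{itemize}

\subsection{Lemmas for one stage}

\begin{lemma}\label{lem:G}
For $\theta\in\Sigma_k$ and $|I|\le k$, we have $\|g(\theta)_I\|\le\G(\theta)+4L\|\theta_{I^c}\|$. In particular, $\|g(\theta)_{\supp\theta}\|\le\G(\theta)$.
\end{lemma}
\begin{proof}
Write $g=g(\theta)$. Taking $\theta'=\theta_I-g_I/(4L)$ in Eq.~(\ref{eq:G}) gives
\[
\G^2\ge\|g_I\|^2+8L\ip{g}{\theta_{I^c}}-16L^2\|\theta_{I^c}\|^2 .
\]
The choice $I=\supp\theta$ proves the second claim. Hence $\ip{g}{\theta_{I^c}}\ge-\G\|\theta_{I^c}\|$ for every $I$, and the first claim follows.
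\end{proof}

Put $\omega=1/576$, and fix $\zeta\in(0,\omega/2]$ with $2\zeta^{\omega/2}\le e^{-3}$.

\begin{lemma}\label{lem:needle}
Each of $m$ disjoint sets of $W$ boxes contains one needle. A randomized procedure sees some side information and then adaptively opens at most $\zeta^2mW$ boxes. Let $P_0$ be a law under which the needles are uniform, independent of each other and independent of the side information. Suppose the true law has density $Z$ with respect to $P_0$, where $\E_0Z^2\le e^m$. Then the procedure finds at least $\omega m$ needles with probability at most $e^{-m}$.
\end{lemma}
\begin{proof}
Work under $P_0$, and fix the side information and the procedure's randomness. Extend the procedure so that it eventually opens every box once. The \emph{rank} of a needle is its position in the order in which its set is opened. The ranks determine the whole run, so the map from needle positions to ranks is a bijection. The ranks are thus independent and uniform on $[W]$.

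Within the original budget, at most $\zeta m\le\omega m/2$ sets receive more than $\zeta W$ openings. Success therefore requires at least $\omega m/2$ ranks to be at most $\zeta W$. This has probability at most $2^m\zeta^{\omega m/2}\le e^{-3m}$. Under the true law, Cauchy--Schwarz gives the bound $(e^me^{-3m})^{1/2}$.
\end{proof}

Let $k_0=\lfloor c_0k\rfloor$, where $c_0\le\zeta^2/4608$ is an absolute constant fixed in Eq.~(\ref{eq:const}). Throughout, $k\ge C\log(2Nd)$ with $C$ sufficiently large.

\begin{lemma}\label{lem:table}
Let $1\le r<\infty$ and $k/2\le d_0\le d$. For an absolute constant $c_1\in(0,1]$, put
\[
q=q(r)=c_1\min\big\{Nd_0,\ kr^2+d_0r\min\{r,\sqrt k\}\big\}.
\]
There is a random $N\times d_0$ table with rows $\|a_i\|\le3r$, whose mean row $u$ is a unit vector with at most $k_0$ nonzero entries, such that the following holds. If a randomized procedure adaptively reads at most $q$ entries and outputs $y$ with $\|y\|\le3$, then
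\[
\Pr(\ip uy>1/4)\le2e^{-k_0/2}.
\]
\end{lemma}
\begin{proof}
We give two constructions. Each uses $d'\ge d_0/2\ge k/4$ columns and sets the others to zero. Each has $m\in[k_0/2,k_0]$ needles in distinct columns, and $u$ equals $1/\sqrt m$ on these columns and zero elsewhere. The boxes are divided equally among the $d'$ columns.

First we relate $y$ to the needles. The set $Y=\{j:y_j>1/(8\sqrt m)\}$ has at most $576m$ elements. If $\ip uy>1/4$, the coordinates in $Y$ contribute more than $1/8$. Cauchy--Schwarz then gives $|Y\cap\supp u|>\omega m$. The columns in $Y$ contain at most a fraction $576m/d'\le2304c_0\le\zeta^2/2$ of all boxes, and we may open all of these at the end. So Lemma~\ref{lem:needle} applies once we simulate the reads by opening at most a fraction $\zeta^2/2$ of the boxes.

\emph{Rare spikes.} Let
\[
G=\min\{k_0,N,\lfloor r^2\rfloor\},\quad h=\lfloor\min\{r/\sqrt G,N/G\}\rfloor,\quad \ell=\lfloor k_0/G\rfloor,\quad m=G\ell .
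\]
Form $Gh$ disjoint classes of $n=\lfloor N/(Gh)\rfloor$ rows, arranged in $G$ groups of $h$ classes. Form $\ell$ disjoint slices of $\lfloor d_0/\ell\rfloor$ columns. A box is a pair of a class and a column. For each pair of a group and a slice, place one needle uniformly among its boxes. Condition on the needles having distinct columns. Each successive needle avoids the earlier columns with probability at least $1-m/d'\ge1/2$, so $\E_0Z^2\le2^m$.

Entries in a needle's box equal $N/(n\sqrt m)\le2Gh/\sqrt m$, and all other entries are zero. The mean row is $u$. Each row has at most $\ell$ nonzero entries, so its norm is at most $2h\sqrt G\le2r$. A read opens at most one of the $Ghd'$ boxes. The success probability is thus at most $e^{-m}$ for a number of reads up to
\[
\zeta^2Ghd'/2\ \ge\ c\,d_0\min\{N,r^2,r\sqrt k\}.
\]
The last step uses $Gh\ge\frac12\min\{r\sqrt G,N\}$ and $r\sqrt N\ge\min\{r^2,N\}$.

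\emph{Spread noise.} Let $m=k_0$. Form $m$ slices of $\lfloor d_0/m\rfloor$ columns, and place one needle uniformly and independently in each. The boxes are now the columns. With independent standard Gaussians $X_{ij}$ and $\tau^2=r^2/d'$, set
\[
a_{ij}=u_j+\tau\Big(X_{ij}-\frac1N\sum_{i'}X_{i'j}\Big).
\]
The mean row is exactly $u$. Given $u$, the columns are independent and the entries of a column are exchangeable. We may therefore generate each column as a list, and return its next unused element whenever a new entry of that column is read.

Give the first $n=\lfloor\frac12\min\{N,m\tau^2\}\rfloor$ elements of every list as side information. For column $j$ they are Gaussian with mean $u_j\mathbf 1$ and covariance $\tau^2(I_n-\mathbf 1\mathbf 1^\top/N)$. Let $P_0$ be the law with these means set to zero. The second moment of the Gaussian likelihood ratio is
\[
\E_0Z^2=\exp\Big(\frac{n\|u\|^2}{\tau^2(1-n/N)}\Big)\le e^m .
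\]
When element $n+1$ of a list is needed, open its box and sample the rest of the list from its conditional law. Each opening accounts for $n+1$ reads. The success probability is thus at most $e^{-m}$ for a number of reads up to
\[
\zeta^2d'(n+1)/2\ \ge\ c\min\{Nd_0,kr^2\}.
\]
By Gaussian concentration, all rows have norm at most $1+2r\le3r$, except with probability $Ne^{-d'/2}\le1/2$. Conditioning on this event at most doubles the success probability.

Choose the construction that permits more reads. For small $c_1$, it permits at least $q$.
\end{proof}

From now on, tables are padded with zero columns where needed. The \emph{charge} of a call means either $|J|$ for all calls or, if $d_0\le k$, the number $k$ for all calls. In both cases it is at least $1$, and at least the number of the $d_0$ table columns that lie in $J$.

\begin{lemma}\label{lem:one}
There is a random loss with $1$-smooth components, gradients bounded by $5r$ and initial gap at most $1$, on which every algorithm of total charge at most $q$ attains $\G\le1/12$ with probability at most $1/4$. Here $\G$ is defined with $L=1$.
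\end{lemma}
\begin{proof}
Let $H(0)=0$, with $\nabla H$ the projection onto the ball of radius $2$. Put $f_i(x)=H(x)-\ip{a_i}{x}$, with the table of Lemma~\ref{lem:table}. The average is $H(x)-\ip ux\ge-1/2$, and the regularity claims are immediate.

Suppose $x\in\Sigma_k$ and $\G(x)\le1/12$. If $\|x\|\ge2$, the gradient on $\supp x$ has norm at least $1$, contrary to Lemma~\ref{lem:G}. So the gradient is $x-u$. With $I=\supp u$, Lemma~\ref{lem:G} gives first $\|x_{I^c}\|\le\G$ and then $\|(x-u)_I\|\le5\G$. Thus $\|x-u\|\le1/2$, and $\ip ux\ge1/2$. A call depends only on the entries $a_{ij}$ with $j\in J$, so Lemma~\ref{lem:table} finishes the proof.
\end{proof}

\subsection{Lemmas for the chain}

We fix the following functions.
\begin{itemize}
\item $B(w)=b(\|w\|)\,w/\|w\|$, where $b$ is smooth, $0\le b'\le1$, $b(t)=t$ on $[0,2]$ and $b=3$ on $[4,\infty)$. In every dimension, $\|B\|\le3$, $\|DB\|\le1$ and $\|D^2B\|\le C$.
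\item $\Psi(w)=\psi(\|w\|)$, where $\psi(0)=0$ and $\psi'(t)=4\min\{(t-1)_+,1\}$.
\item $\varphi$ is smooth, with $0\le\varphi'\le1$, $\varphi=0$ on $(-\infty,1/8]$ and $\varphi'=1$ on $[1/4,1/2]$.
\item $\chi=\sin^2\vartheta$, where $\vartheta$ is smooth and nondecreasing, equal to $0$ on $(-\infty,1/4]$ and to $\pi/2$ on $[1/2,\infty)$.
\item $P(x)=\max_w\{\ip wx-\|w\|^2/2\}$, the maximum being over $\|w\|\le\gamma$ and $\|w\|_\infty\le\gamma/\sqrt k$. Then $\nabla P$ is the projection onto this set. At a $k$-sparse point, it clips each entry at $\pm\gamma/\sqrt k$.
\end{itemize}

Let $p=\lceil C_1\log(2Nd)\rceil$ for a large absolute constant $C_1$, and let $S\ge1$ satisfy $Sp\le k/4$. Write $\theta=(x,z_1,\dots,z_S)$ with $z_t\in\R^p$ and $x\in\R^{d-Sp}$. Independently for each stage $t$, draw a uniform unit vector $e_t\in\R^p$ and a table $(a_i^t)_i$ from Lemma~\ref{lem:table} with $d_0\le d-Sp$. Let $u^t$ be its mean row. Put
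\[
y=B(x/r),\qquad \alpha_t=\ip{e_t}{B(z_t/r)},\qquad \pi_t=(1-\chi(\alpha_t))\prod_{j<t}\chi(\alpha_j).
\]
The weights $\pi_t$ are nonnegative, sum to at most $1$, and select the first unfinished stage. Define
\begin{equation}\label{eq:hard}
\begin{split}
f_i(\theta)={}&P(x)+r\Psi(x/r)+r\sum_{t}\big[\Psi(z_t/r)-\varphi(\alpha_t)\big]\\
&-\beta r\sum_t\pi_t\big[\ip{a_i^t}{y}+\chi(\ip{u^t}{y})(3+\alpha_t)\big].
\end{split}
\end{equation}
The average $F$ is given by the same formula with $u^t$ in place of $a_i^t$. Informally, stage $t$ pulls $x$ toward $u^t$. Once $x$ is aligned with $u^t$, the block $z_t$ is pulled toward $e_t$, and this starts stage $t+1$. The term $P$ keeps useless weights from filling the mask.

\begin{lemma}\label{lem:reg}
There is an absolute constant $L_0\ge1$ such that, for all $\beta,\gamma\in(0,1]$, each $f_i$ is $L_0$-smooth, $\|\nabla f_i\|\le C(r+\sqrt S)$, and $F(0)-\inf F\le12rS$.
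\end{lemma}
\begin{proof}
The first line of Eq.~(\ref{eq:hard}) is separable over the blocks. It is $C$-smooth, with gradient norm at most $C\sqrt S$.

For the second line, differentiate along a line of unit speed in $\theta/r$. The angles $\vartheta_t=\vartheta(\alpha_t)$ depend on disjoint blocks, so $\sum_t(\dot\vartheta_t^2+|\ddot\vartheta_t|)\le C$. Consider the unit vector $\Omega=\bigotimes_t(\cos\vartheta_t,\sin\vartheta_t)$. Each factor is orthogonal to its first derivative, so
\[
\|\dot\Omega\|^2=\sum_t\dot\vartheta_t^2\le C,\qquad
\|\ddot\Omega\|\le\sum_t(\dot\vartheta_t^2+|\ddot\vartheta_t|)+2\Big(\sum_{t<j}\dot\vartheta_t^2\dot\vartheta_j^2\Big)^{1/2}\le C .
\]
We have $\pi_t=\|\Pi_t\Omega\|^2$, where $\Pi_t$ keeps the coordinates whose first cosine factor is at position $t$. These projections are mutually orthogonal. Hence $\sum_t|\dot\pi_t|\le2\|\dot\Omega\|$ and $\sum_t|\ddot\pi_t|\le2\|\dot\Omega\|^2+2\|\ddot\Omega\|$.

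Each bracket in the second line is at most $Cr$ in absolute value, as are its first two derivatives. The same bounds follow for the weighted sum. After multiplying by $\beta r$ and returning to the variable $\theta$, the gradient has norm at most $Cr$ and the Hessian at most $C$.

Finally, $F(0)=0$, $P,\Psi\ge0$ and $\varphi(\alpha_t)\le3$. The brackets in the second line of $F$ are at most $9$ in absolute value. So $F\ge-3rS-9r$.
\end{proof}

We now fix
\begin{equation}\label{eq:const}
\beta=\frac1{36\max\chi'},\qquad \gamma=\frac{\beta}{20L_0},\qquad \eps_0=\frac\gamma4,\qquad c_0=\min\Big\{\frac{\gamma^2}{64},\frac{\zeta^2}{4608}\Big\}.
\end{equation}
Since $\max\chi'\ge4$, we have $\beta\le1/144$.

\begin{lemma}\label{lem:stat}
Define $\G$ for $F$ with $L=L_0$. If $\theta\in\Sigma_k$ and $\G(\theta)\le\eps_0$, then $\alpha_t\ge1/2$ for all $t$.
\end{lemma}
\begin{proof}
Differentiation gives
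\[
\nabla_xF=\nabla P(x)+\nabla\Psi(x/r)-DB(x/r)^\top\bar u,\qquad
\nabla_{z_t}F=\nabla\Psi(z_t/r)-\lambda_tDB(z_t/r)^\top e_t,
\]
where
\[
\bar u=\beta\sum_t\pi_t\big[1+\chi'(\ip{u^t}{y})(3+\alpha_t)\big]u^t,\qquad
\lambda_t=\varphi'(\alpha_t)+\beta\pi_t\chi(\ip{u^t}{y})+\eta_t .
\]
The term $\eta_t$ comes from differentiating the weights. Since $\sum_j|\partial\pi_j/\partial\alpha_t|\le2\chi'(\alpha_t)$, we have $|\eta_t|\le18\beta\chi'(\alpha_t)\le1/2$. Thus $|\lambda_t|\le2$. Also $\|\bar u\|\le1$ and $\|\bar u\|_1\le\sqrt{k_0}$.

We use the following fact. If $e$ is a unit vector, $0\le\lambda\le2$ and $\ip{e}{B(w)}\le1/2$, then
\begin{equation}\label{eq:push}
\|\nabla\Psi(w)-\lambda DB(w)^\top e\|\ge\lambda/2 .
\end{equation}
For $\|w\|\le1$ the left side is $\lambda$. For $\|w\|\ge2$ it is at least $4-\lambda$. In between, $DB=I$ and $\ip{e}{w/\|w\|}\le1/2$. With $a=\|\nabla\Psi(w)\|$, the square of the left side is then at least $a^2-a\lambda+\lambda^2\ge3\lambda^2/4$.

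\emph{Step 1: the mask has room.} If $\|x\|\ge2r$, the gradient on $\supp x$ has norm at least $4-1-\gamma>\eps_0$, contrary to Lemma~\ref{lem:G}. So $DB(x/r)=I$.

Let $I_1=\{j:|x_j|\ge\gamma/\sqrt k\}$. For $j\in I_1$, the $j$th entry of $\nabla P+\nabla\Psi$ has magnitude at least $\gamma/\sqrt k$, since neither summand has sign opposite to $x_j$. So $|\bar u_j|$ or $|\partial_jF|$ is at least $\gamma/(2\sqrt k)$. The first holds for at most $2\sqrt{kk_0}/\gamma\le k/4$ indices. By Lemma~\ref{lem:G}, the second holds for at most $4k\eps_0^2/\gamma^2=k/4$ indices of $I_1$. Hence $|I_1|\le k/2$.

For any $t$, let $I$ consist of $I_1$, $\supp u^t$ and all $z$-coordinates. Then $|I|\le k$ and $\|\theta_{I^c}\|\le\gamma$. Lemma~\ref{lem:G} gives
\begin{equation}\label{eq:small}
\|(\nabla F)_{I\cup\supp\theta}\|\le2\eps_0+4L_0\gamma<\beta/4 .
\end{equation}

\emph{Step 2: no stage is unfinished.} Suppose $t$ is the first index with $\alpha_t<1/2$. If $\alpha_t>1/4$, then $\lambda_t\ge1/2$, and Eq.~(\ref{eq:push}) for $z_t$ contradicts Eq.~(\ref{eq:small}).

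So $\alpha_t\le1/4$. Then $\pi_t=1$, all other weights vanish, and $\eta_t=0$. If $\ip{u^t}{y}\ge1/2$, then $\lambda_t\ge\beta$, and we get the same contradiction. Otherwise $\bar u=\lambda u^t$ with $\beta\le\lambda\le1$, and Eq.~(\ref{eq:push}) gives $\|\nabla_xF\|\ge\beta/2-\gamma>\beta/4$. This gradient is supported in $\supp x\cup\supp u^t$, which again contradicts Eq.~(\ref{eq:small}).
\end{proof}

\begin{lemma}\label{lem:hide}
On the random loss (\ref{eq:hard}), an algorithm of total charge less than $Sq$ outputs a point with $\alpha_S>1/8$ with probability at most $1/4$.
\end{lemma}
\begin{proof}
A query point, or the output, \emph{belongs to stage $t$} if the total charge of the preceding calls lies in $[(t-1)q,tq)$. Let $f_i^{[t]}$ be obtained from Eq.~(\ref{equ:placeholder}) by replacing $\alpha_j$ with $0$ for all $j\ge t$, and $\chi(\ip{u^t}{y})$ with $0$.\makeatletter\global\expandafter\let\csname r@equ:placeholder\expandafter\endcsname\csname r@eq:hard\endcsname\makeatother{} That is, $f_i^{[t]}$ is $f_i$ with everything after the table term of stage $t$ switched off. Consider the modified run in which each call of stage $t$ is answered with $f_i^{[t]}$, with the same budget enforced.

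Such an answer depends only on the tables and vectors $e_j$ of stages $j<t$, and on the entries $a^t_{ij}$ with $j\in J$. Indeed, $y$ is a multiple of $x$, which is supported in $J$. Also $DB(x/r)^\top a$ is a combination of $a$ and $\ip ax\,x$, with coefficients depending only on $\|x\|/r$.

Call a point of stage $t$ \emph{good} if $\alpha_j\le1/8$ for all $j\ge t$ and $\ip{u^t}{y}\le1/4$. At a good point, $\varphi(\alpha_j)$ and $\chi(\alpha_j)$ for $j\ge t$, as well as $\chi(\ip{u^t}{y})$, vanish together with their gradients. So $f_i$ and $f_i^{[t]}$ give the same answer there. If all points of the modified run are good, it coincides with the true run, and the output has $\alpha_S\le1/8$.

Fix $n$ and $t$, and consider the $n$th point of the modified run. The answers of stages $1,\dots,t$ do not involve $e_t$. A uniform unit vector $e\in\R^p$ satisfies $\Pr(\ip ev>a)\le\exp(-pa^2/2)$ for each unit $v$ and $a>0$. So the probability that the point belongs to a stage at most $t$ and has $\alpha_t>1/8$ is at most $\exp(-p/1152)$.

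When a point of stage $t$ is chosen, fewer than $q$ entries of table $t$ have been read, and all other data are independent of that table. By Lemma~\ref{lem:table}, the probability that the point belongs to stage $t$ and has $\ip{u^t}{y}>1/4$ is at most $2\exp(-k_0/2)$.

There are at most $Sq+1\le2Nd^2$ points and at most $d$ stages. The probability of a point that is not good is therefore at most
\[
2Nd^3\big(\exp(-p/1152)+2\exp(-k_0/2)\big)\le1/4,
\]
by the choice of $p$ and the lower bound on $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take a finite $\bar r\in[1,s]$. For a small absolute constant $c_2\le1$, set
\[
r=\max\{1,c_2\bar r\},\qquad S=\big\lfloor c_2\min\{K/\bar r,E\}\big\rfloor .
\]
Then $rS\le c_2K$, $\sqrt S\le\sqrt{c_2}\,s$ and $Sp\le k/4$.

If $S\ge1$, rescale Eq.~(\ref{eq:hard}) to
\[
l_i(\theta)=\frac{L\lambda^2}{L_0}f_i(\theta/\lambda),\qquad \lambda=\frac{L_0\eps}{L\eps_0}.
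\]
This preserves supports and makes the components $L$-smooth. It multiplies gradients and $\G$ by $\eps/\eps_0$. By Lemma~\ref{lem:reg}, the gap is at most $CrS\eps^2/L\le\Delta$ and the gradients are bounded by $C(r+\sqrt S)\eps\le\sigma$, for $c_2$ small and $s$ large. By Lemmas~\ref{lem:stat} and~\ref{lem:hide}, an algorithm of charge less than $Sq$ succeeds with probability at most $1/4$ on some instance.

If $S=0$, rescale the loss of Lemma~\ref{lem:one} in the same way, with $1$ and $1/12$ in place of $L_0$ and $\eps_0$. It is admissible because $s,K\ge C$ and $c_2$ is small, and it requires charge at least $q$.

Since $q(r)\ge c_2^2\,q(\bar r)$, in both cases the worst-case charge is at least
\begin{equation}\label{eq:final}
c\,q(\bar r)\big(1+\min\{K/\bar r,E\}\big).
\end{equation}

For (a), take $d_0=\lceil d/2\rceil$, $\bar r=r_*$ and the charge $|J|$. Then $q(\bar r)\ge c\Phi(s)$. By Lemma~\ref{lem:Phi}, Eq.~(\ref{eq:final}) is at least $c\min\{\Cost,E\Phi(s)\}$.

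For (b), take $d_0=\lceil k/2\rceil$, $\bar r=\rho$ and the charge $k$. Then $q(\bar r)\ge ck\rho^2$, so the algorithm needs at least $c\min\{\rho^2+K\rho,\,E\rho^2\}$ calls. Each dense call costs $d$, which proves the claim. \qed

\end{document}
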